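# Tamed Score Matching for Graphical Models with Unbounded Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of learning a graphical model on $\mathbb R^d$ whose log-density is a polynomial of fixed degree $k$. Beyond the Gaussian case, existing guarantees either impose incoherence-type conditions or require a number of samples polynomial in $d$. We assume only that the model has $\ell_1$-width at most $B$ and that its coordinates have bounded moments of order $2k-2$. We give a one-pass algorithm that recovers the graph from $O(B^2L^{k-1}\varepsilon^{-2}\log d)$ samples, where $\varepsilon$ is the edge strength and $L\le kB$ bounds the Fisher information of each coordinate. For pairwise models, it uses $O(d^2)$ operations per sample and estimates every interaction coefficient, at a rate that is optimal in the dimension, the accuracy and the width. For graphs of bounded degree, we replace the moment assumption by a quantile bound and show that the sample complexity is $\Theta(B^k\varepsilon^{-2}\log d)$.

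## 1. Introduction

Many models of high-dimensional real-valued data, from Gaussian networks to lattice field theories, are Gibbs measures with a polynomial potential:

$$\pi(x)\propto e^{-u(x)},\qquad u(x)=\sum_{1\le|\alpha|\le k}\theta_\alpha x^\alpha,\qquad x\in\mathbb R^d. \tag{PEF}$$

The monomials present in $u$ determine the conditional independence graph of $\pi$, and the basic learning task is to recover this graph from independent samples. Since the normalizing constant is intractable, a standard approach is *score matching* [8]. It fits each score $g_i=\partial_i u$ by minimizing an empirical version of

$$h\mapsto \mathbb E\big[\tfrac12h^2-\partial_ih\big]. \tag{SM}$$

After an integration by parts, this objective equals $\frac12\mathbb E(h-g_i)^2$ up to a constant.

For discrete variables, structure learning is well understood. Following Bresler [2], a series of works [6, 12, 22] showed that $O(\log d)$ samples and polynomial time suffice without any correlation decay. The constant is exponential in the *width*, the total interaction strength at a node, and this is unavoidable [18]. Logarithmic bounds are also known for Gaussians [4, 14]. Shah, Shah and Wornell [19] obtained one for continuous pairwise models with *bounded* variables; see [5] for recent work on bounded domains.

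Much less is known when the variables are unbounded and non-Gaussian. The high-dimensional analyses in [13, 23, 24, 25] assume irrepresentability or restricted eigenvalue conditions. Ren, Misra, Vuffray and Lokhov [16] proposed an estimator for (PEF) and studied its sample complexity numerically. Pabbaraju et al. [15] proved asymptotic bounds for score matching that are polynomial in $d$. Most recently, Smedira et al. [21] proved finite-sample bounds for structure learning, again polynomial in $d$.

**Our results in relation to earlier work.** This leaves the following question.

> *Can polynomial graphical models with unbounded variables be learned efficiently from $O(\log d)$ samples, without incoherence or mixing assumptions? If so, what is the cost of strong interactions?*

There are two obstacles. Models of the form (PEF) can have power-law marginals, so the empirical version of (SM) need not concentrate (Section 2.3). Moreover, the analyses for bounded variables use uniform bounds on conditional distributions, which fail when the conditioning variables can be arbitrarily large.

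We address both through *taming*, that is, dividing a fast-growing quantity by a factor that grows with it. The device comes from the numerical analysis of stochastic differential equations and Langevin algorithms [7, 3]. Our taming factor is built from the current score estimate and its derivatives. With it, we answer the first question affirmatively and show that the cost of strong interactions is only polynomial. Tables 1 and 2 summarize the results.

| | Variables | Incoherence assumed | Dependence on $d$ |
|---|---|---|---|
| Klivans and Meka [12] | discrete | no | $\log d$ |
| Shah et al. [19] | bounded | no | $\log d$ |
| Lin et al. [13], Yang et al. [23] | unbounded | yes | $\operatorname{polylog} d$ |
| Pabbaraju et al. [15] | unbounded | no | $\operatorname{poly}(d)$, asymptotic |
| Smedira et al. [21] | unbounded | no | $\operatorname{poly}(d)$ |
| This paper | unbounded | no | $\log d$ |

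*Table 1: Settings and sample sizes in related work.*

| Class and task | Upper bound | Lower bound |
|---|---|---|
| Any degree, coefficient estimation | $B^2L^{k-1}$ | $B^2L+L^k$ |
| Any degree, graph recovery | $B^2L^{k-1}$ | $L^k$ |
| Bounded degree, either task | $B^k$ | $B^k$ |

*Table 2: Our sample bounds, in units of $\varepsilon^{-2}\log d$. Theorem 3 gives the ranges in which the lower bounds hold.*

Several of our ingredients have precedents. Weighted score matching appears in [1, 25]. Multiplicative weights [11] were brought to graphical models by Klivans and Meka [12]. Our bias correction uses higher-order score functions [10]. For $k=2$ and without taming, it has the form of the desparsified precision estimator of Janková and van de Geer [9], and the resulting Gaussian rate is known [4]. A different debiasing of score matching, under sparsity and eigenvalue conditions, is given in [24]. The main new step is a bound on the bias of the tamed correction that holds for every polynomial score estimate of degree less than $k$, however poor.

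## 2. Setup and standing assumptions

### 2.1. Notation

Fix an even integer $k\ge2$; a potential of odd degree is never normalizable. Fix also an interaction order $2\le q\le k$, where $q=2$ gives pairwise models. The monomials of $u$ are indexed by

$$\mathcal A=\{\alpha\in\mathbb N^d:\ 1\le|\alpha|\le k,\ |\operatorname{supp}\alpha|\le q\},$$

and those of $g_i=\partial_iu$ by $\mathcal A_i=\{\beta\in\mathbb N^d:\beta+e_i\in\mathcal A\}$. We always assume that $e^{-u}$ is integrable. Distinct nodes $i,j$ form an edge if $\theta_\alpha\ne0$ for some $\alpha$ with $\alpha_i\alpha_j>0$.

For a polynomial $f$, let $\|f\|_1$ be the sum of the absolute values of its coefficients. For $S\subseteq[d]$, let $\mathbb N^S$ be the set of multi-indices supported in $S$, and put

$$W_S(x)=(1+|x_S|^2)^{-k}.$$

We observe independent samples $X^{(1)},\dots,X^{(n)}$ from $\pi$. We write $\mathbb E$ for expectation under $\pi$ and $\widehat{\mathbb E}$ for the sample average. Throughout, $d\ge2$, $\delta\in(0,\frac12]$, $\varepsilon\in(0,1]$, and

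$$\Lambda=\log(d/\delta),\qquad \eta=\sqrt{\Lambda/n}.$$

Unless stated otherwise, the constants $c,C>0$ and those hidden in $O(\cdot)$ depend only on $k$. We make no attempt to optimize them.

### 2.2. Standing assumptions

**Assumption 1.** There are $B\ge1$ and $1\le L\le kB$ such that, for every $i$:

- (A1) *Width:* $\|g_i\|_1\le B$.
- (A2) *Scale:* $\mathbb E|X_i|^{2k-2}\le1$.
- (A3) *Fisher information:* $\mathbb E g_i^2\le L$.

Condition (A1) is the usual assumption for discrete models, and it allows dense graphs. Condition (A2) fixes the unit of measurement. By Hölder's inequality, it gives

$$\mathbb E X^{2\beta}\le1\qquad\text{whenever }|\beta|\le k-1. \tag{1}$$

Condition (A3) is not an additional restriction. Integration by parts (Lemma A.1) gives $\mathbb Eg_i^2=\mathbb E\partial_ig_i\le kB$, so $L=kB$ is always admissible. We keep $L$ separate because it can be much smaller.

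We call $\alpha\in\mathcal A$ *exposed* if $\partial^\alpha u$ depends only on the variables in $\operatorname{supp}\alpha$. This holds if no monomial of $u$ has a support strictly containing that of $\alpha$. In particular, **every interaction coefficient of a pairwise model is exposed**. If $\operatorname{supp}\alpha$ contains a non-edge, then $\partial^\alpha u=0$, so $\alpha$ is exposed and $\theta_\alpha=0$.

The model is *$\varepsilon$-separated* if every edge lies in the support of an exposed $\alpha$ with $|\theta_\alpha|\ge\varepsilon$. This is the analogue of the condition on maximal hyperedges in [6, 12].

### 2.3. The failure of concentration for plain score matching

Consider the quartic pairwise potential

$$u(x,y_1,\dots,y_8)=\tfrac12(1+x^2)\sum_{j=1}^8y_j^2.$$

The marginal density of $x$ is proportional to $(1+x^2)^{-4}$. Hence Assumption 1 holds after rescaling by an absolute constant.

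Take the loss (SM) at node $y_1$. At the true parameter, its per-sample derivative along the monomial $x^3$ is $\xi=x^3(1+x^2)y_1$. This variable is symmetric. Conditionally on $x$, it is Gaussian with standard deviation at least $x^4$, so $\mathbb P(|\xi|>t)\ge ct^{-7/4}$ for $t\ge1$. Lévy's maximal inequality then gives

$$\mathbb P\big(|\widehat{\mathbb E}\xi|>1\big)\ge\tfrac12\,\mathbb P\Big(\max_{t\le n}|\xi^{(t)}|>n\Big)\ge cn^{-3/4}.$$

Now take $d/9$ independent copies of this model. With probability at least $1-\exp(-cdn^{-3/4})$, the empirical gradient at the true parameter has an entry larger than $1$ in absolute value. The usual analysis of $\ell_1$-regularized estimators needs all these entries to be small, so it does not apply when $n\ll d^{4/3}$.

## 3. Tamed estimators and main results

### 3.1. Taming without sparsity

Let $h=(h_1,\dots,h_d)$ be polynomials of degree at most $k-1$, viewed as estimates of $g=(g_1,\dots,g_d)$. They need not form a gradient field. With $N=k!$, define the *taming factor* of $h$ on $S$ by

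$$\tau_S=\big(1+L^{-N}Q_S\big)^{-1/(2N)},\qquad Q_S=\sum_{j\in S}\ \sum_{b\in\mathbb N^S,\ |b|\le k-1}(\partial^bh_j)^{2N/(|b|+1)}. \tag{2}$$

All exponents in $Q_S$ are even integers, so $\tau_S$ is smooth. We write $\tau_i=\tau_{\{i\}}$.

We also use the Stein operators

$$D_j\varphi=h_j\varphi-\partial_j\varphi,\qquad D^\gamma=D_1^{\gamma_1}\cdots D_d^{\gamma_d}.$$

For $\alpha\in\mathcal A$, let $S=\operatorname{supp}\alpha$ and $i=\min S$. Set

$$w_\alpha=\tau_S^{3k}W_S,\qquad w_{\alpha,\gamma}=\frac{(-x)^{\gamma-\alpha}}{(\gamma-\alpha)!}\,w_\alpha,\qquad Y_\alpha=\sum_{\gamma}\Big(w_{\alpha,\gamma}\,\partial^{\gamma-e_i}h_i-D^\gamma w_{\alpha,\gamma}\Big). \tag{3}$$

The sum runs over $\gamma\in\mathbb N^S$ with $\gamma\ge\alpha$ coordinatewise and $|\gamma|\le k$.

Our first estimator, *tamed score matching* (TSM), keeps a probability vector $p_i^t$ on $\mathcal A_i\times\{\pm1\}$ for each node $i$, initially uniform. Let $\lambda=\eta/\sqrt L$ and $\psi(z)=z/(1+|z|)$. For $t=1,\dots,n$, it performs three steps.

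1. Form the current estimates $h_i^t=B\sum_{\beta,\sigma}p_i^t(\beta,\sigma)\,\sigma x^\beta$.
2. Using $h=h^t$, evaluate $w_\alpha$, $Y_\alpha$ and $\xi_{i,\beta}:=D_i(\tau_ix^\beta)$ at $X^{(t)}$. Call the values $w^t_\alpha$, $Y^t_\alpha$ and $\xi^t_{i,\beta}$.
3. Update $p_i^{t+1}(\beta,\sigma)\propto p_i^t(\beta,\sigma)\exp\big(-\sigma\psi(\lambda\xi^t_{i,\beta})\big)$.

The output is

$$\hat\theta_\alpha=\frac{\sum_tY^t_\alpha}{\alpha!\,\sum_tw^t_\alpha}. \tag{TSM}$$

We declare $\{i,j\}$ an edge if $|\hat\theta_\alpha|>\varepsilon/2$ for some $\alpha$ with $\alpha_i\alpha_j>0$.

**Theorem 1.** *Let Assumption 1 hold and let $n\ge C(B^2/L)\Lambda$. With probability at least $1-\delta$,*

$$\max_{\alpha\text{ exposed}}|\hat\theta_\alpha-\theta_\alpha|\le C\,B\,L^{(k-1)/2}\sqrt{\frac{\log(d/\delta)}{n}}.$$

*In particular, (TSM) recovers the graph of an $\varepsilon$-separated model once*

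$$n\ge CB^2L^{k-1}\varepsilon^{-2}\log(d/\delta).$$

*It reads each sample once and uses $O(nd^q)$ elementary real operations.*

Taking $L=kB$ gives a bound of order $B^{k+1}\varepsilon^{-2}\log(d/\delta)$ under (A1) and (A2) alone. For the family studied in [15], which includes $\varphi^4$ models on arbitrary graphs, the width also controls the scale.

**Corollary 1.** *Let $u=\sum_jx_j^k+v$, where $\deg v\le k-1$ and $\|\partial_iv\|_1\le B_0$ for all $i$. If the model is $\varepsilon$-separated, its graph can be recovered with probability $1-\delta$ from $C(1+B_0)^{k(k+1)}\varepsilon^{-2}\log(d/\delta)$ samples, using $O(d^q)$ operations per sample.*

### 3.2. Taming without moments

Suppose now that the graph has maximum degree at most $\Delta$. We can then enumerate candidate neighborhoods and tame all their variables at once.

Let $\mathcal P_S$ be the space of polynomials of degree at most $k-1$ in $x_S$. For $i\in S$, let $\hat g_{i,S}\in\mathcal P_S$ solve the linear system

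$$\widehat{\mathbb E}\big[W_S\,\hat g_{i,S}\,\varphi\big]=\widehat{\mathbb E}\big[\partial_i(W_S\varphi)\big]\qquad\text{for all }\varphi\in\mathcal P_S. \tag{4}$$

We set $\hat g_{i,S}=0$ if the system is singular. Let $\mathcal S_i$ be the family of sets that contain $i$ and have at most $\Delta+1$ elements. In the spirit of the support test of [14], we select the set whose estimate is most stable under enlargement:

$$\hat g_i=\hat g_{i,\hat S_i},\qquad \hat S_i\in\arg\min_{S\in\mathcal S_i}\ \max_{S'\in\mathcal S_i}\big\|\hat g_{i,S\cup S'}-\hat g_{i,S}\big\|_1. \tag{loc-TSM}$$

**Theorem 2.** *Suppose that (A1) holds with $B\ge1$, that the graph has maximum degree at most $\Delta$, and that $\mathbb P(|X_j|>1)\le\frac1{4(\Delta+1)^2}$ for all $j$. If $n\ge CB^k\Lambda$, then with probability at least $1-\delta$,*

$$\max_i\|\hat g_i-g_i\|_1\le C\sqrt{\frac{B^k\log(d/\delta)}{n}}.$$

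*The estimator uses $O(nd^{2\Delta+1})$ operations. The constants depend only on $k$ and $\Delta$.*

The coefficient of $x^{\alpha-e_i}$ in $g_i$ is $\alpha_i\theta_\alpha$. Theorem 2 therefore estimates every coefficient of $u$, exposed or not. Thresholding recovers the graph of an $\varepsilon$-separated model from $CB^k\varepsilon^{-2}\Lambda$ samples.

### 3.3. Lower bounds

**Theorem 3.** *There is $L_0=L_0(k)$ such that the following hold for $L_0\le L\le B$.*

*(a) Let $d\ge4$. A procedure that recovers, with probability at least $2/3$, the graph of every $\varepsilon$-separated pairwise model satisfying Assumption 1 needs*

$$n\ge cL^k\varepsilon^{-2}\log d.$$

*This remains true for models with a single edge and $\mathbb EX_j^2\le C/L$ for all $j$.*

*(b) Let $d\ge(B^2/\varepsilon)^4$. A procedure that estimates the coefficient of $x_1x_2$ to within $\varepsilon$, with probability at least $2/3$, in every Gaussian model satisfying Assumption 1 needs*

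$$n\ge cB^2L\,\varepsilon^{-2}\log d.$$

Part (a) also applies to estimation, because accuracy $\varepsilon/3$ identifies the graph. With $L=B$ large enough in terms of $k$ and $\Delta$, it matches Theorem 2. Part (b) adapts the Gaussian construction of Ren, Sun, Zhang and Zhou [17]. It shows that, for fixed $L\ge L_0$, the estimation rate of Theorem 1 is optimal in $B$, $\varepsilon$ and $d$ jointly.

Two gaps remain for graphs of unbounded degree. We do not determine the exact power of $L$ when $k\ge4$, nor the optimal dependence on $B$ when only the graph is required.

## 4. Proof outline and technical ingredients

We measure the quality of a score estimate by its *tamed risk*

$$\rho_j(h)=\mathbb E\big[\tau_j(h_j-g_j)^2\big],\qquad \rho_S(h)=\sum_{j\in S}\rho_j(h).$$

The proof of Theorem 1 rests on the following inequality. For every $h$ and every exposed $\alpha$ with support $S$,

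$$\big|\mathbb E[Y_\alpha-\alpha!\,\theta_\alpha w_\alpha]\big|\le CL^{k/2-1}\rho_S(h). \tag{5}$$

The right side is quadratic in the error $h-g$. A risk of order $n^{-1/2}$, which is what regression over an $\ell_1$-ball provides, thus yields a coefficient error of order $n^{-1/2}$. The square root of the risk, which bounds the error of uncorrected estimators such as [12], is only of order $n^{-1/4}$.

To prove (5), we move the Stein operators across the expectation. The term linear in $h-g$ cancels, and what remains are products of derivatives of $h-g$. We bound these through a Markov–Bernstein inequality that holds for every model (PEF). It uses the fact that, around each point, the density is nearly constant at a length scale determined by the derivatives of $u$. Such scales are familiar from the theory of Schrödinger operators with polynomial potentials [20].

**Case 1: arbitrary degree (Theorem 1).**

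1. We prove the Markov–Bernstein inequality (Lemma A.3).
2. We use it to bound the derivatives of $h-g$ by the tamed risk (Lemma B.2).
3. We deduce (5) and a lower bound on $\mathbb Ew_\alpha$ (Proposition B.3).
4. We show that the iterates have small average tamed risk (Proposition B.4).
5. We conclude by martingale concentration, since $Y_\alpha$ and $w_\alpha$ are bounded.

**Case 2: bounded degree (Theorem 2).**

1. We bound the curvature and the noise of (4) in the same weighted norm (Lemmas C.1 and C.2).
2. We deduce that (4) is accurate whenever $S$ contains the true neighborhood.
3. We transfer this accuracy to the selected set.

The complete proofs follow in the appendices.

## Appendix A. Preliminary lemmas

**Lemma A.1.** *Let $\varphi$ be smooth with at most polynomial growth. If $\partial_i\varphi-g_i\varphi$ is $\pi$-integrable, then its mean is zero.*

*Proof.* For almost every value of the other coordinates, $e^{-u}$ is integrable in $x_i$. As a polynomial in $x_i$, the potential then has positive even degree and a positive leading coefficient. Hence $\varphi e^{-u}\to0$ as $x_i\to\pm\infty$. Since $(\partial_i\varphi-g_i\varphi)e^{-u}=\partial_i(\varphi e^{-u})$, Fubini's theorem gives the claim. ∎

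For a family $h$ of polynomials of degree at most $k-1$, define its *local size* on $S$ by

$$[h]_S(x)=\max\big\{|\partial^bh_j(x)|^{1/(|b|+1)}:\ j\in S,\ b\in\mathbb N^S,\ |b|\le k-1\big\}.$$

It satisfies $[h\pm h']_S\le[h]_S+[h']_S$.

**Lemma A.2.** *Let $|S|\le k$. Then*

$$c\sqrt L\le\tau_S\cdot\big(\sqrt L+[h]_S\big)\le2\sqrt L.$$

*Moreover, for $s\in\{1,3k\}$ and $b\in\mathbb N^S$ with $|b|\le k$, we have $|\partial^b(\tau_S^s)|\le C\tau_S^s[h]_S^{|b|}$.*

*Proof.* The first claim follows from $[h]_S^{2N}\le Q_S\le C[h]_S^{2N}$.

For the second, give the factor $\partial^bh_j$ weight $|b|+1$. Each term of $Q_S$ has total weight $2N$, and each differentiation in a direction of $S$ adds one. Therefore

$$|\partial^bQ_S|\le C[h]_S^{2N+|b|}\le CQ_S[h]_S^{|b|}.$$

By the chain rule, $\partial^b(\tau_S^s)/\tau_S^s$ is a linear combination of products $\prod_l\partial^{b_l}Q_S/(L^N+Q_S)$ with $\sum_lb_l=b$. Each such product is at most $C[h]_S^{|b|}$ in absolute value. ∎

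The next lemma uses no part of Assumption 1. Its constants depend only on $k$ and $|S|$.

**Lemma A.3.** *Let $L\ge1$ be arbitrary and put $m=\sqrt L+[g]_S+[h]_S$. There is $c_0\in(0,1]$ with the following properties. Call a pair $(x,y)$ admissible if $y\in\mathbb R^S$ and $|y|_\infty\le c_0/m(x)$.*

*(i) For admissible $(x,y)$, we have $\frac12\le m(x+y)/m(x)\le\frac32$ and $|u(x+y)-u(x)|\le1$.*

*(ii) Let $W\ge0$ satisfy $W(x)\le KW(x+y)$ for all admissible $(x,y)$. Then, for every polynomial $f$ of degree at most $k-1$ and every $b\in\mathbb N^S$,*

$$\mathbb E\big[Wm^{-2|b|}(\partial^bf)^2\big]\le CK\,\mathbb E[Wf^2].$$

*Proof.* (i) Put $\iota=e^{|S|c_0}-1$. For $j\in S$, Taylor's formula gives

$$|\partial^bh_j(x+y)-\partial^bh_j(x)|\le\sum_{0\ne b'\in\mathbb N^S}\frac{m(x)^{|b|+|b'|+1}\,|y|_\infty^{|b'|}}{b'!}\le\iota\,m(x)^{|b|+1}.$$

Choose $c_0$ so that $\iota^{1/k}\le\frac14$. Then $[h]_S$ changes by at most $m(x)/4$ between $x$ and $x+y$. The same holds for $[g]_S$, which proves the bounds on $m$.

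Along the segment from $x$ to $x+y$, we have $|g_j|\le\frac32m(x)$ for $j\in S$. So $u$ changes by at most $\frac32|S|c_0\le1$.

(ii) All norms on polynomials of degree at most $k-1$ in $|S|$ variables are equivalent. After rescaling, this gives

$$m(x)^{-2|b|}(\partial^bf(x))^2\le C\,m(x)^{|S|}\int_{|y|_\infty\le c_0/m(x)}f(x+y)^2\,dy.$$

Multiply by $W(x)\pi(x)$ and integrate in $x$. By (i), we may replace $W$, $\pi$ and $m$ by their values at $z=x+y$, at the cost of a factor $CK$. Tonelli's theorem bounds the result by

$$CK\int W(z)f(z)^2\pi(z)\,m(z)^{|S|}\int_{|y|_\infty\le3c_0/(2m(z))}dy\,dz\le CK\,\mathbb E[Wf^2].\qquad∎$$

## Appendix B. Proofs for the one-pass estimator

Assumption 1 is in force in Sections B.1 and B.2 and in the proof of Theorem 1.

### B.1. The bias of the tamed correction

Fix $S$ with $|S|\le k$ and a deterministic family $h$. Write $f=g-h$, and let $a=(a_{j,b})$ be the vector of normalized derivatives

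$$a_{j,b}=L^{-(|b|+1)/2}\,\partial^bf_j,\qquad j\in S,\ b\in\mathbb N^S,\ |b|\le k-1.$$

**Lemma B.1.** *There is $K=K(k)$ such that the event $E_S=\{|x_S|\le K,\ [g]_S\le K\sqrt L\}$ has probability at least $\frac12$.*

*Proof.* Apply Lemma A.3 with $h=0$ and $W=1$. Where $[g]_S\ge\sqrt L$, we have $m\le2[g]_S$. At such a point, the pair $(j,b)$ attaining the maximum in $[g]_S$ satisfies $m^{-2|b|}(\partial^bg_j)^2\ge c[g]_S^2$. Hence

$$\mathbb E[g]_S^2\le L+C\sum_{j\in S}\mathbb Eg_j^2\le CL.$$

Also $\mathbb E|X_S|^2\le k$. Markov's inequality completes the proof. ∎

**Lemma B.2.** *Let $P$ be either $1+[h]_S/\sqrt L$ or $1+[g]_S/\sqrt L$. Then*

$$\mathbb E\big[P^{-2k}\min\{|a|^2,1\}\big]\le C\rho_S(h)/L.$$

*Proof.* Let $m$ be as in Lemma A.3. For $j\in S$, Lemma A.2 gives $\tau_j\ge\tau_S\ge c\sqrt L/m$. By Lemma A.3 with $W=1/m$,

$$\rho_S(h)\ge c\sqrt L\sum_{j\in S}\mathbb E[f_j^2/m]\ge cL\,\mathbb E\Gamma,\qquad\text{where }\ \Gamma=\sum_{j,b}a_{j,b}^2\big(m/\sqrt L\big)^{-2|b|-1}.$$

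Put $F=[f]_S/\sqrt L$. For either choice of $P$, subadditivity gives $m/\sqrt L\le2P+F$. There are two cases.

- If $F\le P$, then $m/\sqrt L\le3P$, so $\Gamma\ge(3P)^{-2k}|a|^2$.
- If $F>P$, then $m/\sqrt L\le3F$. The pair attaining the maximum in $[f]_S$ has $a_{j,b}^2=F^{2|b|+2}$, so $\Gamma\ge3^{-2k}F\ge3^{-2k}$.

In both cases, $\Gamma\ge(3P)^{-2k}\min\{|a|^2,1\}$. ∎

**Proposition B.3.** *Let $\alpha$ be exposed with support $S$, and put $Z=Y_\alpha-\alpha!\,\theta_\alpha w_\alpha$. Then*

$$\sup_x|Z(x)|\le CL^{k/2},\qquad|\mathbb EZ|\le CL^{k/2-1}\rho_S(h),\qquad\mathbb Ew_\alpha\ge c-C\rho_S(h)/L.$$

*Proof.* Let $i=\min S$, and let $\gamma$ range as in (3).

*Step 1: an expression for $Z$.* Since $\partial^\alpha u$ is a polynomial in $x_S$ alone, its Taylor expansion at $x$ gives

$$\alpha!\,\theta_\alpha=\partial^\alpha u(0)=\sum_\gamma\frac{(-x)^{\gamma-\alpha}}{(\gamma-\alpha)!}\,\partial^{\gamma-e_i}g_i(x)\qquad\text{for every }x.$$

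Evaluating at a point of $E_S$ shows that $|\theta_\alpha|\le CL^{k/2}$. Substituting the expansion into the definition of $Z$ gives

$$Z=-\sum_\gamma\big(w_{\alpha,\gamma}\,\partial^{\gamma-e_i}f_i+D^\gamma w_{\alpha,\gamma}\big). \tag{6}$$

*Step 2: boundedness.* The function $x^{\gamma-\alpha}W_S$ and its derivatives up to order $k$ are bounded by $C$. By Lemma A.2 and the product rule, for any $j_1,\dots,j_r\in S$ with $0\le r\le k$,

$$|D_{j_1}\cdots D_{j_r}w_{\alpha,\gamma}|\le C\tau_S^{3k}\big(\sqrt L+[h]_S\big)^r\le CL^{k/2}\tau_S^{2k}. \tag{7}$$

The last bound also holds for $|w_{\alpha,\gamma}\partial^{\gamma-e_i}h_i|$. Together with the bound on $\theta_\alpha$, this yields

$$|Z|\le CL^{k/2}\tau_S^{2k}, \tag{8}$$

which proves the first claim.

*Step 3: localization.* Fix a smooth function $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. Put $\chi=\chi_0(|a|^2)$. This cutoff depends on the unknown model and is used only in the analysis.

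Let $R=\mathbb E[\tau_S^{2k}\min\{|a|^2,1\}]$. Lemmas A.2 and B.2 give $R\le C\rho_S(h)/L$. Since $1-\chi\le2\min\{|a|^2,1\}$, the bound (8) gives

$$|\mathbb E[(1-\chi)Z]|\le CL^{k/2}R. \tag{9}$$

*Step 4: cancellation of the linear term.* Fix $\gamma$. Write $D^\gamma=D_{j_1}\cdots D_{j_r}$, where $r=|\gamma|$ and $j_1=i$.

For $l\in S$, we have $f_l=\sqrt L\,a_{l,0}$ and $\partial_la_{j,b}=\sqrt L\,a_{j,b+e_l}$, with $a_{j,b}=0$ when $|b|\ge k$. By induction on $s\le r$,

$$(\partial_{j_s}-f_{j_s})\cdots(\partial_{j_1}-f_{j_1})\chi=L^{s/2}G_s(a).$$

Here $G_s$ is smooth, is supported in the unit ball, and belongs to a finite list of functions determined by $k$.

Near $a=0$, the cutoff equals $1$. There, $G_r$ is a polynomial with no constant term and with linear part $-a_{i,\gamma-e_i}$. Consequently,

$$\big|G_r(a)+\chi\,a_{i,\gamma-e_i}\big|\le C\min\{|a|^2,1\}. \tag{10}$$

For smooth functions $\varphi$ and $\varphi'$, we have the identity

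$$\varphi\,(\partial_j-f_j)\varphi'-\varphi'D_j\varphi=\partial_j(\varphi\varphi')-g_j\varphi\varphi'.$$

We use it $r$ times to move the operators from $w_{\alpha,\gamma}$ onto $\chi$. At each stage, $\varphi$, $\varphi'$ and the left side are bounded, by (7) and the boundedness of the $G_s$. Lemma A.1 therefore applies and gives

$$\mathbb E[\chi\,D^\gamma w_{\alpha,\gamma}]=L^{r/2}\,\mathbb E[w_{\alpha,\gamma}G_r(a)].$$

By (6), the contribution of $\gamma$ to $\mathbb E[\chi Z]$ is thus

$$-L^{r/2}\,\mathbb E\big[w_{\alpha,\gamma}\big(\chi\,a_{i,\gamma-e_i}+G_r(a)\big)\big].$$

By (10) and $|w_{\alpha,\gamma}|\le C\tau_S^{2k}$, this is at most $CL^{k/2}R$ in absolute value. Summing over $\gamma$ and adding (9) proves the second claim.

*Step 5: the denominator.* On $E_S\cap\{|a|<1\}$, we have $[h]_S\le[g]_S+[f]_S\le(K+1)\sqrt L$, so $w_\alpha\ge c$. Lemma B.2 with $P=1+[g]_S/\sqrt L$ gives

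$$\pi\big(E_S\cap\{|a|\ge1\}\big)\le C\rho_S(h)/L.$$

Since $\pi(E_S)\ge\frac12$, the third claim follows. ∎

### B.2. The risk of the iterates

Write $\mathbb E_t$ for expectation conditional on the first $t-1$ samples. These samples determine $h^t$.

**Proposition B.4.** *With probability at least $1-\delta/2$, for all $i$,*

$$\frac1n\sum_{t=1}^n\rho_i(h^t)\le CB\sqrt L\,\eta.$$

*Proof.* Fix $i$. Lemma A.2 gives $|\tau_ih_i|+|\partial_i\tau_i|\le C\sqrt L$ for every $h$. Hence

$$|\xi_{i,\beta}|\le C\sqrt L\,|x^\beta|+|\partial_ix^\beta|.$$

By (1) and Lemma A.1,

$$\mathbb E\xi_{i,\beta}^2\le CL,\qquad\mathbb E\xi_{i,\beta}=\mathbb E\big[\tau_i(h_i-g_i)X^\beta\big]. \tag{11}$$

By (A1), there is a probability vector $p^*$ with $g_i=B\sum_{\beta,\sigma}p^*(\beta,\sigma)\,\sigma x^\beta$. Define

$$\ell_t(\beta,\sigma)=\sigma\psi(\lambda\xi^t_{i,\beta}),\qquad V_t=\langle p_i^t-p^*,\ell_t\rangle-\langle p_i^t,\ell_t^2\rangle.$$

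Since $|\ell_t|\le1$ and $e^{-z}\le1-z+z^2$ on $[-1,1]$,

$$\log\langle p_i^t,e^{-\ell_t}\rangle\le-\langle p_i^t,\ell_t\rangle+\langle p_i^t,\ell_t^2\rangle.$$

The left sides sum to $\log\langle p_i^1,e^{-\sum_t\ell_t}\rangle$, which is at least $-\log(2|\mathcal A_i|)-\sum_t\langle p^*,\ell_t\rangle$. This gives the regret bound

$$\sum_tV_t\le\log(2|\mathcal A_i|)\le C\Lambda.$$

Next, $|\psi(z)|\le|z|$ and $|\psi(z)-z|\le z^2$. Combining these with (11) and Jensen's inequality gives

$$\mathbb E_tV_t\ge\frac\lambda B\,\rho_i(h^t)-C\lambda^2L,\qquad\mathbb E_tV_t^2\le C\lambda^2L.$$

As $|V_t|\le3$, we have $\mathbb E_te^{-V_t/3}\le\exp(-\mathbb E_tV_t/3+\mathbb E_tV_t^2/9)$. Apply Markov's inequality to the associated supermartingale. With probability at least $1-\delta/(2d)$,

$$\sum_t\mathbb E_tV_t\le\sum_tV_t+\frac13\sum_t\mathbb E_tV_t^2+3\log\frac{2d}\delta.$$

Since $n\lambda^2L=\Lambda$, we obtain $(\lambda/B)\sum_t\rho_i(h^t)\le C\Lambda$. This is the claim for node $i$, and a union bound over the nodes finishes the proof. ∎

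### B.3. Proofs of the main statements

*Proof of Theorem 1.* For exposed $\alpha$, put $Z_\alpha^t=Y_\alpha^t-\alpha!\,\theta_\alpha w_\alpha^t$. We have $|Z_\alpha^t|\le CL^{k/2}$, $0<w^t_\alpha\le1$ and $|\mathcal A|\le d^{2k}$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$, for all exposed $\alpha$,

$$\Big|\frac1n\sum_t(Z^t_\alpha-\mathbb E_tZ^t_\alpha)\Big|\le CL^{k/2}\eta,\qquad\Big|\frac1n\sum_t(w^t_\alpha-\mathbb E_tw^t_\alpha)\Big|\le C\eta.$$

Apply Proposition B.3 conditionally at each time, and then Proposition B.4. Since $\sqrt L\le CB$, with probability at least $1-\delta$,

$$\Big|\frac1n\sum_tZ^t_\alpha\Big|\le CBL^{(k-1)/2}\eta,\qquad\frac1n\sum_tw^t_\alpha\ge c-C\frac{B\eta}{\sqrt L}\ge\frac c2.$$

The last inequality uses $n\ge C(B^2/L)\Lambda$. The error bound follows because

$$\hat\theta_\alpha-\theta_\alpha=\frac{\sum_tZ^t_\alpha}{\alpha!\sum_tw^t_\alpha}.$$

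Suppose now that the error is below $\varepsilon/2$. If $\{i,j\}$ is not an edge, every $\alpha$ with $\alpha_i\alpha_j>0$ is exposed and has $\theta_\alpha=0$, so the pair is not declared. Every true edge is declared, by $\varepsilon$-separation.

For the running time, each $h_i^t$ has $O(d^{q-1})$ monomials, and each monomial has $O(1)$ nonzero derivatives. All the values $\partial^bh_i^t(X^{(t)})$ can therefore be tabulated with $O(d^q)$ operations. Given this table, each of the $O(d^q)$ quantities in steps 2 and 3 costs $O(1)$. ∎

*Proof of Corollary 1.* All moments of $\pi$ are finite, because $\sum_jx_j^k$ dominates $v$ at infinity. Let $R=\max_j(\mathbb E|X_j|^{2k-2})^{1/(2k-2)}$, attained at $j=i$, and suppose that $R\ge1$. Lemma A.1 with $\varphi=x_i^{k-1}$ and Hölder's inequality give

$$kR^{2k-2}=(k-1)\mathbb EX_i^{k-2}-\mathbb E[X_i^{k-1}\partial_iv]\le(k-1+B_0)R^{2k-3}.$$

Hence $R\le R_0:=1+B_0$ in all cases.

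The law of $X/R_0$ satisfies Assumption 1 with $B=(k+1)R_0^k$ and $L=kB$. Its coefficients are $R_0^{|\alpha|}\theta_\alpha$, so it has the same graph and is still $\varepsilon$-separated. Theorem 1 applies. ∎

## Appendix C. Proofs for the local estimator

We work under the hypotheses of Theorem 2, and constants may now depend on $k$ and $\Delta$. Call $(i,S)$ *complete* if $|S|\le2\Delta+1$ and $S$ contains $i$ and all its neighbors. In that case, $g_i\in\mathcal P_S$. Fix a complete pair and write $W=W_S$.

**Lemma C.1.** *Every $\varphi\in\mathcal P_S$ satisfies $\|\varphi\|_1^2\le CB^{k-1}\,\mathbb E[W\varphi^2]$.*

*Proof.* Let $T$ consist of $S$ and all neighbors of its elements. Then $|T|\le2(\Delta+1)^2$, so the event $\{|x_T|_\infty\le1\}$ has probability at least $\frac12$. On this event, $W_T\ge c$, and $|\partial^bg_j|\le CB$ for all $j\in S$ and all $b$.

For $j\in S$, Lemma A.1 also gives

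$$\mathbb E[W_Tg_j^2]=\mathbb E[\partial_j(W_Tg_j)]\le CB.$$

By Markov's inequality, there is an event of probability at least $\frac14$ on which $|x_S|_\infty\le1$ and $[g]_S\le C\sqrt B$.

Let $m=\sqrt B+[g]_S$. On this event, expanding $\varphi$ around $x$ gives

$$\|\varphi\|_1^2\le C\sum_{b\in\mathbb N^S}(\partial^b\varphi(x))^2\le CB^{k-1}\sum_{b\in\mathbb N^S}Wm^{-2|b|}(\partial^b\varphi(x))^2.$$

Take expectations and apply Lemma A.3 with $L=B$ and $h=0$. The weight $W$ meets its hypothesis, since $W$ changes by at most a constant factor over distances of order one. ∎

**Lemma C.2.** *For $\varphi\in\mathcal P_S$, the function $\zeta_\varphi=\partial_i(W\varphi)-g_iW\varphi$ satisfies*

$$|\zeta_\varphi|\le CB\|\varphi\|_1,\qquad\mathbb E\zeta_\varphi=0,\qquad\mathbb E\zeta_\varphi^2\le CB\,\mathbb E[W\varphi^2].$$

*Proof.* The first claim follows from the decay of $W$, and the second from Lemma A.1. Applying that lemma to $W^2\varphi^2g_i$ gives

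$$\mathbb E\zeta_\varphi^2=\mathbb E\big[(\partial_i(W\varphi))^2\big]+\mathbb E\big[W^2\varphi^2\,\partial_ig_i\big].$$

We have $|\partial_iW|\le CW$ and $W|\partial_ig_i|\le CB$. It therefore remains to bound $\mathbb E[W^2(\partial_i\varphi)^2]$.

Let $r(x)=\sqrt{W(x)/B}\le1$, and choose a sign $\sigma=\sigma(x)$ with $\sigma g_i(x)\le0$. For $0\le y\le r(x)$, put $z=x+\sigma ye_i$. The values of $W$ and $r$ at $z$ are within constant factors of their values at $x$. By Taylor's formula,

$$u(z)-u(x)\le\sigma yg_i(x)+CBy^2/W(x)\le C,$$

so $\pi(x)\le C\pi(z)$.

Equivalence of norms for univariate polynomials gives

$$W(x)^2(\partial_i\varphi(x))^2\le\frac{CB\,W(x)}{r(x)}\int_0^{r(x)}\varphi(x+\sigma ye_i)^2\,dy.$$

Integrate against $\pi(x)$ and replace $\pi$, $W$ and $r$ by their values at $z$. For fixed $z$, the displacement $\sigma y$ lies in an interval of length $Cr(z)$. Tonelli's theorem then yields $\mathbb E[W^2(\partial_i\varphi)^2]\le CB\,\mathbb E[W\varphi^2]$. ∎

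*Proof of Theorem 2.* For each complete pair, choose a basis $(\varphi_l)$ of $\mathcal P_S$ that is orthonormal for the inner product $\mathbb E[W\varphi\varphi']$. It has at most $C$ elements, and $\|\varphi_l\|_1\le CB^{(k-1)/2}$ by Lemma C.1. Hence:

- $W\varphi_l\varphi_{l'}$ is bounded by $CB^{k-1}$ and has second moment at most $CB^{k-1}$;
- $\zeta_{\varphi_l}$ is centered, is bounded by $CB^{(k+1)/2}$, and has variance at most $CB$.

There are at most $Cd^{2\Delta+1}$ such variables in total. By Bernstein's inequality, with probability at least $1-\delta$, all of them satisfy

$$\big|\widehat{\mathbb E}[W\varphi_l\varphi_{l'}]-\mathbf 1_{l=l'}\big|\le C\big(B^{(k-1)/2}\eta+B^{k-1}\eta^2\big),\qquad\big|\widehat{\mathbb E}\zeta_{\varphi_l}\big|\le C\big(\sqrt B\,\eta+B^{(k+1)/2}\eta^2\big).$$

Since $n\ge CB^k\Lambda$, each empirical Gram matrix $\hat G$ satisfies $\hat G\succeq\frac12I$, and $|\widehat{\mathbb E}\zeta_{\varphi_l}|\le C\sqrt B\,\eta$.

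By (4), the coordinates $z$ of $\hat g_{i,S}-g_i$ in the basis $(\varphi_l)$ solve $\hat Gz=(\widehat{\mathbb E}\zeta_{\varphi_l})_l$. Thus $|z|\le C\sqrt B\,\eta$, and Lemma C.1 gives

$$\|\hat g_{i,S}-g_i\|_1\le\epsilon_n:=CB^{k/2}\eta\qquad\text{for every complete }(i,S).$$

Let $S^*$ consist of $i$ and its neighbors. The pair $(i,S^*\cup S')$ is complete for every $S'\in\mathcal S_i$. So the criterion in (loc-TSM) is at most $2\epsilon_n$ at $S^*$, and hence also at $\hat S_i$. It follows that

$$\|\hat g_i-g_i\|_1\le\|\hat g_{i,\hat S_i}-\hat g_{i,\hat S_i\cup S^*}\|_1+\|\hat g_{i,\hat S_i\cup S^*}-g_i\|_1\le3\epsilon_n.$$

Finally, the estimator solves $O(d^{2\Delta+1})$ systems of bounded size, each assembled with $O(n)$ operations. ∎

## Appendix D. Proofs of the lower bounds

*Proof of Theorem 3(a).* For $i<j$ and $s\in[0,1]$, let $\pi_{ij}^s$ have potential

$$\sum_l\Big(\frac L4x_l^2+x_l^k\Big)+s\,x_ix_j^{k-1}.$$

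This law is a product over blocks of size one or two. By Young's inequality, $x_i^k+x_j^k+sx_ix_j^{k-1}\ge0$. The law of each block is therefore a centered Gaussian of variance $2/L$ per coordinate, reweighted by $e^{-V}$ for some $V\ge0$ whose Gaussian mean is at most $C$. By Jensen's inequality, its density is at most $C$ times the Gaussian density. Consequently,

$$\mathbb E|X_l|^r\le CL^{-r/2}\qquad\text{for }1\le r\le2k.$$

We also have $\|g_l\|_1\le L/2+2k$ and $\mathbb Eg_l^2=\mathbb E\partial_lg_l\le L/2+C$. So Assumption 1 holds when $L_0$ is large enough. The model $\pi_{ij}^\varepsilon$ is $\varepsilon$-separated, and its only edge is $\{i,j\}$.

The law $\pi^0=\pi_{ij}^0$ does not depend on $(i,j)$. Differentiating the log-partition function in $s$ gives

$$\mathrm{KL}(\pi_{ij}^\varepsilon\,\|\,\pi^0)=\int_0^\varepsilon s\operatorname{Var}_{\pi^s_{ij}}\big(X_iX_j^{k-1}\big)\,ds\le C\varepsilon^2L^{-k}.$$

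By Fano's inequality, identifying a uniformly random pair $\{i,j\}$ with probability $2/3$ requires

$$Cn\varepsilon^2L^{-k}+\log2\ge\tfrac23\log\tbinom d2.$$

For $d\ge4$, this proves the claim. ∎

*Proof of Theorem 3(b).* Put

$$p=d-2,\quad\mu=L/8,\quad\mu_0=2k,\quad s=3\varepsilon/\mu,\quad r=\Big\lfloor\frac{B^2}{100\mu_0\varepsilon}\Big\rfloor.$$

For large $L_0$, we have $\mu\ge\mu_0$, $s\le\frac18$, $r\ge1$ and $cB^2/\varepsilon\le r\le p^{1/4}$.

*The models.* Take $r$ disjoint blocks of size $\lfloor p/r\rfloor$ in $\{3,\dots,d\}$. Form a random set $T$ by choosing one index uniformly from each block. Let

$$v_T=\sqrt{s/r}\;\mathbf 1_T,\qquad e=e_1+e_2,\qquad A_T=ev_T^\top+v_Te^\top.$$

Under the null hypothesis, let $Z\sim\mathcal N(0,I)$. Under the alternative indexed by $T$, let $Z\sim\mathcal N(0,I+A_T)$. We observe $X_j=Z_j/\sqrt\mu$ for $j\le2$ and $X_j=Z_j/\sqrt{\mu_0}$ for $j>2$. Each $Z_j$ is standard normal, so (A2) holds.

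Direct inversion gives

$$(I+A_T)^{-1}=I+\frac{s\,ee^\top+2v_Tv_T^\top-A_T}{1-2s}.$$

The precision matrix of $X$ therefore has diagonal entries at most $\frac43\mu\le L$. Its absolute row sums are at most

$$\tfrac43\mu+\tfrac83\sqrt{\mu\mu_0sr}\le\tfrac16B+\tfrac12B.$$

So (A3) and (A1) hold under every alternative, and they also hold under the null.

The coefficient of $x_1x_2$ is $0$ under the null and $\mu s/(1-2s)\ge3\varepsilon$ under every alternative. An estimator as in the statement thus forces a total variation distance of at least $\frac13$ between the $n$-sample null law and the mixture of the $n$-sample alternatives.

*Indistinguishability.* We have $\|A_T\|_{\mathrm{op}}=\sqrt{2s}\le\frac12$. A Gaussian integral shows that, under the null, the product of the one-sample likelihood ratios for $T$ and $T'$ has mean

$$\det(I-A_TA_{T'})^{-1/2}=\big(1-2\langle v_T,v_{T'}\rangle\big)^{-1}\le\exp\big(4s|T\cap T'|/r\big).$$

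For independent $T$ and $T'$, the overlap $|T\cap T'|$ is binomial with $r$ trials and success probability at most $2r/p$. The $\chi^2$-divergence of the mixture from the null therefore satisfies

$$1+\chi^2\le\exp\big(2r^2e^{4ns/r}/p\big).$$

If $4ns/r\le\frac14\log p$, the right side is at most $\exp(2p^{-1/4})\le\frac54$, for large $L_0$. The total variation distance is then at most $\frac12\sqrt{\chi^2}\le\frac14$, a contradiction. Hence

$$n>\frac{r\log p}{16s}\ge cB^2L\,\varepsilon^{-2}\log d.\qquad∎$$
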